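# Local Context Models for Sliding-Tile Puzzles of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin Tree Search with context models (LTS+CM) learns a fast policy for the 5×5 sliding-tile puzzle from contexts that see only the last action and a few cells around the blank. We ask how far such policies can go when the board grows to $n\times n$ and the window stays fixed. We show that the 102 mutex sets of the original experiments admit, for every $n\ge4$, parameters with which LTS solves every solvable instance without backtracking, in $O(n^5)$ expansions. We then show that the last action and one relative tile of large constant radius are asymptotically optimal. On all but an $O(1/n)$ fraction of the solvable instances, the number of expansions exceeds the Manhattan distance by only $O(n^{11/4})$, so no tree search can improve its leading term $\frac23n^3$. By contrast, no fixed window comes within a constant factor of optimal on every instance. We assume that state pruning is off, and the upper bounds let the two smoothing constants of LTS+CM decrease polynomially in $n$. The parameters are constructed, not learned.

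## 1 Introduction

We study how much a search policy can achieve when it sees a fixed neighbourhood of the agent and remembers only its last action.

Levin Tree Search (LTS) is a best-first search guided by a policy [Orseau et al., 2018]. Orseau, Hutter and Lelis [2023] represent this policy by a product of context predictors, which makes the LTS loss convex. Their clearest gain over neural policies is on the 5×5 sliding-tile puzzle, with contexts that lie within three cells of the blank. They later report that this model scales poorly to 7×7, and they modify it [Orseau et al., 2026].

Convexity lets one find the best parameters for given trajectories, but it does not say whether good parameters exist. On large boards there is reason to doubt it. Away from the border, the policy does not see the coordinates of the blank, so it cannot tell which way a nearby tile should go. It cannot remember which tile it is working on, and the board has no free space for notes.

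The efficient algorithms for this puzzle that we know of have access to this information. Parberry [1995] places the tiles one at a time in $O(n^3)$ moves. Zhong [2023] comes within $O(n^{2.75})$ moves of the optimum, and shows that the average optimal length is $(\frac23+o(1))n^3$. Both use coordinates and working memory. We know of no earlier polynomial bound for a policy with a fixed window and no memory beyond its last action.

We give two constructions. The first uses the original mutex sets and solves every solvable instance in $O(n^5)$ expansions. It circulates the tiles along a snake-shaped tour, as in Archer's [1999] solvability proof, and sorts them at the turns. Hence these mutex sets never force an exponential search.

The second uses a larger but still constant window. On almost all instances it matches Zhong's bound, counted in node expansions. What is new is that a local policy can produce such short solutions. It stores bits in the relative order of tiles, as implicit data structures do [Munro, 1986]. It also uses the relative positions of three tiles as a clock, which resembles the simulation of a Turing machine by oblivious robots [Di Luna et al., 2018].

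Both constructions run LTS without pruning and with inverse-polynomial smoothing constants. They are statements about scaling, and do not improve the published 5×5 figures.

Section 2 fixes the notation. Section 3 relates greedy policies to LTS and gives the lower bounds. Sections 4 and 5 present the two constructions, and Section 6 concludes.

## 2 Notation and Problem Definition

**The puzzle.** Cells are written (row, column), with $(1,1)$ at the top left. The actions Left, Right, Up and Down move the blank, and are available only if it stays on the board. In the goal, the blank is on $(1,1)$ and the labels increase in row-major order.

For an instance $s$, let $\mathrm{opt}(s)$ be the length of a shortest solution. Let $\mathrm{md}(s)$ be the sum of the Manhattan distances from the tiles to their goal cells.

We use the following case of Wilson's theorem [1974]. *If a set of cells induces a 2-connected graph that is not a cycle, then the closed walks of the blank in this set realize exactly the even permutations of its tiles.* In particular, half of all arrangements are solvable.

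**Context models.** A *mutex set* is a set of contexts, exactly one of which is active at each node. A *relative tile* is a rectangle at a fixed offset from the blank. It defines a mutex set with one context for each possible content, where cells off the board read as padding. The *relative tiling* $R_T(h,w,D,D)$ consists of all $h\times w$ relative tiles within $D$ rows and $D$ columns of the blank. The last action defines one more mutex set, in which the root has a context of its own.

The *original model* consists of the last action and
$$R_T(2,2,3,3),\quad R_T(2,1,2,2),\quad R_T(1,2,2,2),\quad R_T(1,1,2,2),$$
which makes 102 mutex sets. A model has *radius* $r$ if it reads only the last action and cells within $r$ rows and $r$ columns of the blank.

Each context $c$ has a parameter $\beta_{c,a}\in[\ln\varepsilon_{\rm low},0]$ for each action $a$. At a node with active contexts $\mathcal Q$ and available actions $\mathcal A$, action $a$ has probability
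$$(1-\varepsilon_{\rm mix})\frac{\exp\sum_{c\in\mathcal Q}\beta_{c,a}}{\sum_{a'\in\mathcal A}\exp\sum_{c\in\mathcal Q}\beta_{c,a'}}+\frac{\varepsilon_{\rm mix}}{|\mathcal A|}.$$
The parameters may depend on $n$, but not on the instance.

## 3 Levin Tree Search

LTS expands nodes in increasing order of $d/\pi$, where $d$ is the depth and $\pi$ is the product of the action probabilities from the root. Ties are broken without looking at the board. We leave out the optional state pruning, which is not safe for policies that read the last action.

We describe policies by integer *scores*, one per context and action. The *greedy path* always takes the available action of highest total score. It is *unique* if it meets no tie.

**Lemma 1 (No backtracking).** *Fix scores in $[-S,S]$ and a bound $D\ge1$. Suppose $\varepsilon_{\rm mix}\le1/(12D)$ and $\varepsilon_{\rm low}\le(12D)^{-2S}$. There are parameters such that, whenever the greedy path is unique and reaches the goal within $D$ moves, LTS expands only nodes of that path.*

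*Proof.* Take $\beta_{c,a}=(\text{score}_{c,a}-S)\ln(12D)$. Along the path, each non-greedy action has probability at most $1/(6D)$. Every node of the path therefore has probability at least $(1-\frac1{2D})^D\ge\frac12$ and cost at most $2D$. Every node that branches off it has cost at least $6D$. ∎

The next theorem sets the limits for our constructions. Part (a) is standard.

**Theorem 2 (Lower bounds).**

*(a) Every tree search expands at least $\mathrm{opt}(s)\ge\mathrm{md}(s)$ nodes. All but an $O(1/n)$ fraction of the solvable instances have $\mathrm{md}(s)=\frac23n^3+O(n^{5/2})$.*

*(b) For every model of radius $r$ and all parameters, there is an instance with $\mathrm{opt}(s)\le4n$ on which LTS expands at least $(n-1)^2/(2r+2)^2-1$ nodes.*

*Proof.* (a) All ancestors of the solution are expanded, and a move changes $\mathrm{md}$ by one. For a uniform arrangement, $\mathrm{md}$ is a linear statistic of a random permutation, with $n^2$ terms bounded by $2n$. Its mean is $\frac23n^3+O(n)$ and its variance is $O(n^4)$. Apply Chebyshev's inequality, noting that conditioning on solvability at most doubles a probability.

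(b) Run LTS from the goal with the goal test disabled. The window of a node meets at most $(2r+2)^2$ of the $(n-1)^2$ squares of size 2×2. If $k(2r+2)^2<(n-1)^2$, some square is thus unseen by the first $k$ nodes. Obtain $s$ from the goal by cycling the three tiles of this square that are not in its top-left cell. On $s$, LTS expands the same $k$ nodes, and none is a goal. Yet $s$ is solved within $4n$ moves by walking to the square, going round it, and walking back. ∎

**Remark 3.** Every action has probability at most $1-\varepsilon_{\rm mix}/2$. By (a), a polynomial LTS loss $d/\pi$ on typical instances requires $\varepsilon_{\rm mix}=O(n^{-3}\log n)$, whatever the contexts.

## 4 The Original Mutex Sets

**Theorem 4.** *For every $n\ge4$, the original model has parameters with which LTS solves every solvable instance in $O(n^5)$ expansions, all on the solution path. It suffices that $\varepsilon_{\rm mix},\varepsilon_{\rm low}\le n^{-C}$ for an absolute constant $C$.*

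We treat even $n$ here and odd $n$ in Appendix A.

The *tour* runs right along row 1. It then snakes through columns $2,\dots,n$ of the other rows, leftwards in even rows and rightwards in odd rows, and returns up column 1. Write it as $v_0=(1,1),v_1,\dots,v_m$, where $m=n^2-1$ is odd. The tile whose goal cell is $v_j$ has *rank* $j$.

Let $x$, $y$ and $w$ be the tiles to the right of, diagonally below-right of, and below the blank. They are *misordered* if all three exist, none has rank 1, and $w$ does not have the largest rank of the three. We add up the following scores.

| Condition | Scores |
|---|---|
| always | Left 10, Right 6, Down 3 |
| the action undoes the last action | −40 |
| blank in column 1 | Up 100 |
| blank in column 2 | Left −10 |
| blank in column $n-1$ | Down 2 |
| blank in row $n$ | Left 40 |
| $x,y,w$ misordered | Down 2 |

Each condition is read by a single mutex set of the original model. A row or column condition is read by a domino with one cell on the board and one cell of padding. The last condition is read by a 2×2 tile.

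*Proof of Theorem 4 for even $n$.* The scores produce the following behaviour, without ties.

- In column 1 the blank goes Up, and at $(1,1)$ it goes Right.
- Elsewhere in row $n$ it goes Left.
- In any other row it keeps its direction until column 2 or column $n$, goes Down once, and sets off the opposite way.
- As the only exception, when it enters column $n-1$ from the left and sees misordered tiles, it goes Down one column early and then Left. We call this a *shortcut*.

From any start the blank therefore reaches $v_0$ in $O(n^2)$ moves. It then makes *rounds* of the tour. Shortcuts can occur at the $n/2$ *stations* $(i,n-1)$ with $i$ odd.

At the start of round $t$, say that cell $v_j$, $1\le j\le m$, holds *slot* $j+t$ modulo $m$. A round without shortcuts leaves every tile in its slot. At a station $v_p$, the tiles $x,y,w$ are on $v_{p+1},v_{p+2},v_{p+3}$. A shortcut changes the contents of these three consecutive slots by
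$$(x,y,w)\mapsto(w,x,y).\tag{1}$$
The tile of rank 1 never changes slot, so we renumber the slots to put it in slot 1.

In successive rounds, each station examines the slot triples $(2,3,4),(3,4,5),\dots,(m-2,m-1,m)$. It applies (1) unless the largest rank is last. Call this sequence a *pass*.

Stations are at least $2(n-1)\ge6$ apart along the tour. Hence, whenever two passes examine overlapping triples, the pass that started first does so first. Operations on disjoint triples commute, so we may analyse the passes as if they ran one after another.

Suppose that slots $k+1,\dots,m$ hold ranks $k+1,\dots,m$, where $k\ge4$. These slots never change again. Let rank $k$ be in slot $j<k$ at the start of a complete pass.

- If $j\ge3$, it stays there until the triple $(j-1,j,j+1)$, which moves it to slot $j+1$. Each following triple advances it again, until it reaches slot $k$.
- If $j=2$, the first triple moves it to slot 3. It never moves backwards, so the next pass puts it in slot $k$.

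Thus $2m$ complete passes place the ranks $4,\dots,m$. With the blank on $v_0$, a solvable arrangement is an even permutation of the goal. Cyclic shifts are also even, because $m$ is odd. So ranks 2 and 3 are in place too. No further shortcut occurs, and within $m$ more rounds the board shows the goal.

Each of the $\Omega(n)$ stations starts one pass every $m$ rounds. The total is $O(m^2/n)=O(n^3)$ rounds of at most $n^2$ moves. Lemma 1 concludes. ∎

**Remark 5.** No single context decides a shortcut. One vetoes the reversal, a second detects the border, and a third compares three labels. The shortcut emerges only from their product.

## 5 An Asymptotically Optimal Policy

**Theorem 6.** *There are absolute constants $r$ and $C$ such that the following holds for all large $n$ and all $\varepsilon_{\rm mix},\varepsilon_{\rm low}\le n^{-C}$. Consider the model with two mutex sets: the last action, and the $(2r+1)\times(2r+1)$ relative tile centred on the blank. It has parameters with which, on all but an $O(1/n)$ fraction of the solvable instances $s$, the number of nodes expanded by LTS is at most*
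$$\mathrm{md}(s)+O(n^{11/4})\;\le\;\bigl(1+O(n^{-1/4})\bigr)\,\mathrm{opt}(s).$$

The policy simulates a finite machine that walks on the board. Simulation loses a large constant factor, so the machine may take only $o(n^3)$ steps. Most of the work is done while the machine stands still and the blank runs alone along a two-lane ring, moving one tile towards its goal with almost every move.

### 5.1 The porter

Let $H$ be a large constant and $N=\lfloor n/H\rfloor$. Cut the board into $N\times N$ *rooms* of side $H$, with the last row and column of rooms absorbing the remainder. The top-left room is *home*. Rows 3 and 4 and columns 3 and 4 of a room are its *lanes*. We set aside eleven tiles whose goals are in the home room: three *feet* and eight *pebbles*.

A *porter* is a machine that stands in a room. It has a control state and a *hand* of eight tiles. Each room has a symbol, one tile on each lane cell, and an unordered bag of further tiles. A room holds as many tiles as it has cells, except that home holds twelve fewer, to account for the hand, the feet and the blank.

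In one *step*, the porter changes state and does one of the following:

- rewrite the symbol of its room;
- exchange a tile in its hand with a tile of its room;
- move to an adjacent room.

A table, which may depend on $n$, chooses the step. It reads the state, the labels in the hand and in the current room, and the symbols of the current and adjacent rooms. It also sees which adjacent rooms exist. The numbers of states and symbols must be bounded by a fixed polynomial in $H$. The porter must walk on a tree of rooms rooted at home, and may switch to another tree only when it is at home.

There is one more operation. Let $X$ and $X'$ be non-adjacent rooms in the same row, with $X$ on the left. Their *ring* consists of rows 3 and 4 of the rooms strictly between them. Number its cells $c_0,\dots,c_\ell$, going right along row 3 and back along row 4.

Suppose that the porter is in $X$, that one designated pebble (the *marker*) is on $c_1$, and that two others (the *mirrors*) are on the two lane cells of $X'$ next to the ring. Then the porter may order a *lap*. This moves the tile on $c_i$ to $c_{i-1}$ for every $i\ge2$, and moves the marker to $c_\ell$. Vertical rings are defined by transposition.

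Finally, consider six tiles: the feet, the mirrors, and one fixed tile whose goal is in room $(2,2)$. An instance is *generic* if these tiles are more than $3H$ from the border and lie in rows pairwise more than $3H$ apart. All but an $O(1/n)$ fraction of the solvable instances are generic.

**Lemma 7 (Simulation).** *Let $H$ be large enough and $r=6H$. For any porter, the model of Theorem 6 has scores, bounded independently of $n$, whose greedy path on every generic solvable instance is unique and does the following.*

1. *In $O(n^2)$ moves it sets up the porter at home, with the pebbles in hand and all symbols initialized. All but $O(n)$ tiles are then within $O(1)$ rooms of where they started.*
2. *It simulates each step in $O(1)$ moves and each lap in $\ell+O(1)$ moves.*
3. *If the porter halts at home with the pebbles in hand and every other tile in its goal room, it reaches the goal in $O(n^2)$ more moves.*

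The proof is in Appendix B.

### 5.2 The program

The *comb* of a rectangle of rooms is the tree formed by its first column and all its rows. A *scan* traverses the comb and inspects every tile except the pebbles, in time proportional to the area.

A scan can be interrupted. The porter marks the current room and the first room of its row, and can later return there in time proportional to the side of the rectangle. To *swap* two distant tiles, it leaves a pebble in place of the first, exchanges the first with the second, and comes back for the pebble.

Let $b=\lceil N^{3/4}\rceil$ and $K=\lfloor N/b\rfloor=\Theta(n^{1/4})$. Group the rooms into $K\times K$ *blocks* of side $b$, with the last ones again absorbing the remainder. The porter marks the block boundaries in $O(N^2)$ steps. It acts as an ordinary Turing machine on the first row and column, and then copies the marks in a scan. It reaches the comb of a block by going down the first column and then right.

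The program has three stages.

- **Stage 1** treats every pair of blocks $P,Q$ in the same block row. A tile in $P$ is *bound for* $Q$ if its goal lies in the block column of $Q$.
- **Stage 2** treats every pair of blocks $P,Q$ in the same block column. A tile in $P$ is *bound for* $Q$ if its goal lies in $Q$.
- **Stage 3** puts every tile in its goal room.

In the first two stages the porter keeps the current pair marked. It also holds two reference tiles with goals in $P$ and $Q$, which let the table recognize bound tiles. They let it recognize references for the next pair as well, so changing pairs takes $O(1)$ scans of the board.

Let $\delta_{PQ}$ be the distance in cells between the top-left corners of $P$ and $Q$. Each pair is treated as follows.

**Lemma 8 (Exchange).** *Suppose $u$ tiles of $P$ are bound for $Q$ and $v$ tiles of $Q$ are bound for $P$. Let $k=\min(u,v)$. Up to an error in the blocks of $O(n)$ tiles, the porter can move $k$ bound tiles in each direction and leave all other tiles in their blocks. It uses $O(n^2+kb)$ steps and at most $k+O(n)$ laps, each with $\ell\le2\delta_{PQ}$.*

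*Proof.* Say $P$ is to the left of $Q$; the vertical case is the same. Use the ring between their top-left rooms. The two combs, the straight road between these rooms, and the path from home form a tree.

Place the mirrors and start a scan of each block, skipping ring cells. Fill row 4 of the ring with tiles bound for $Q$, taken from $P$. Fill row 3 with tiles bound for $P$, taken from $Q$. This takes $O(n)$ swaps of $O(n)$ steps each. Then alternate the following two operations until one of the scans runs out.

- *At $P$, repeat $b$ times.* Exchange the marker with the tile on $c_1$. Carry that tile into $P$ and exchange it with the next tile bound for $Q$. Order a lap. Exchange the tile in hand with the marker, which is now on $c_\ell$. The repetitions are counted by moving a mark along $P$.
- *At $Q$.* The last $b$ cells of row 3 now hold tiles bound for $Q$. Swap each of them with the next tile of $Q$ bound for $P$.

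After both operations the ring is again filled as described, and $b$ tiles have been delivered each way. Apart from the scans, this costs $O(b^2+N)=O(b^2)$ steps.

When a scan runs out, all but $O(n)$ bound tiles on that side have left. The numbers delivered in the two directions differ by $O(n)$. The only other tiles disturbed are the $O(n)$ that were on the ring at the start or are on it at the end, and $O(1)$ tiles exchanged with pebbles. Finally, the porter collects the pebbles it has placed. ∎

Stage 3 uses the following procedure. Suppose a region holds exactly the tiles whose goals lie in it, and is divided into parts $Z_1,\dots,Z_q$. For $i=1,\dots,q$, scan the later parts for tiles whose goals lie in $Z_i$. Swap each with a tile that does not belong in $Z_i$, found by a second scan of $Z_i$.

The table recognizes the tiles of $Z_1$ by their labels. For $i>1$ it recognizes the tiles of $Z_i$ by comparison with a tile borrowed from the completed part $Z_{i-1}$. Every swap reduces the number $F$ of tiles outside their part. The procedure therefore takes
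$$O(q\cdot\text{area}+F\cdot\text{side})\tag{2}$$
steps. We apply it to distribute the board into blocks, each block into rows of rooms, and each such row into rooms.

### 5.3 Counting the expansions

*Proof of Theorem 6.* Define two families of counts on the initial instance.

- For $P\ne Q$ in one block row, $u^1_{PQ}$ counts the tiles in $P$ whose goals lie in the block column of $Q$.
- For $P\ne Q$ in one block column, $u^2_{PQ}$ counts the tiles in the block row of $P$ whose goals lie in $Q$.

A tile counted by $u^1_{PQ}$ is at horizontal distance at least $\delta_{PQ}-O(b)$ from its goal. The same holds vertically for $u^2_{PQ}$. Summing over ordered pairs,
$$\sum u^1_{PQ}\,\delta_{PQ}+\sum u^2_{PQ}\,\delta_{PQ}\le\mathrm{md}(s)+O(n^2b).\tag{3}$$

*The counts are nearly symmetric.* Take a uniform arrangement and count the blank as a tile, which changes each count by at most one. Each count is then hypergeometric. If $P$ and $Q$ have common height $h$ and widths $w$ and $w'$ in cells, both $u^1_{PQ}$ and $u^1_{QP}$ have mean $hww'/n=O(n^{5/4})$. The means of $u^2$ are symmetric in the same way.

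By the Chernoff bound for sampling without replacement, a count deviates from its mean by more than $n$ with probability $\exp(-\Omega(n^{3/4}))$. Hence all but an $O(1/n)$ fraction of the solvable instances are generic and satisfy
$$|u^i_{PQ}-u^i_{QP}|=O(n)\quad\text{for all } i,P,Q.\tag{4}$$
Fix such an instance.

*Stage 1.* Track the vector of the current numbers of bound tiles. The set-up changes the block of $O(Kn)$ tiles, so this vector starts within $O(Kn)$ of $u^1$ in $\ell_1$ norm. An exchange subtracts the smaller of its two coordinates from both, and otherwise perturbs the vector by $O(n)$ in norm. There are $O(K^3)$ exchanges, so the perturbations total $O(K^3n)$.

By (4), only $O(K^3n)$ bound tiles remain at the end. Since $2\min(u,v)\le u+v$, the total length of the laps is at most $\sum u^1_{PQ}\delta_{PQ}+O(K^3n^2)$.

*Stage 2.* All but $O(K^3n)$ tiles are now in their initial block row and their goal block column. The vector for Stage 2 therefore starts within $O(K^3n)$ of $u^2$. By the same argument, the total length of the laps is at most $\sum u^2_{PQ}\delta_{PQ}+O(K^3n^2)$, and only $O(K^3n)$ tiles end outside their goal blocks.

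The two stages use $O(n^2)$ laps and $O(K^3n^2+n^2b)$ steps.

*Stage 3.* By (2), the distribution into blocks takes $O(K^2n^2+K^3n^2)$ steps. The two finer distributions take $O(b^3)$ steps per block, or $O(n^2b)$ in all.

By Lemma 7 and (3), the greedy path has length at most
$$\mathrm{md}(s)+O(K^3n^2+n^2b)=\mathrm{md}(s)+O(n^{11/4}).$$
Lemma 1 turns this into a bound on expansions, and Theorem 2(a) gives the ratio to $\mathrm{opt}(s)$. ∎

## 6 Conclusion

With pruning off and inverse-polynomial smoothing constants, the original mutex sets can solve every solvable sliding-tile instance without backtracking. A larger constant window reaches, on almost all instances, the smallest leading term available to any tree search.

Several questions remain. The radius in Theorem 6 is very large, and we prove no bound on its exceptional instances. Theorem 2(b) rules out a constant ratio on all instances, but not an additive error of $o(n^3)$. For the original mutex sets, the best worst-case number of expansions lies between $\Omega(n^3)$ and $O(n^5)$. Finally, we do not know whether a search-and-learn procedure can find comparable parameters in polynomial time.

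## A Boards of Odd Size

Let $n\ge5$ be odd. The tour snakes as before down to $(n-2,n)$. It then zigzags leftwards through the last two rows, going down the odd columns and up the even ones. From $(n-1,2)$ it steps to $(n-1,1)$ and returns up column 1.

This tour misses only the corner $(n,1)$, so $m=n^2-2$ is again odd. Let $z$ be the tile whose goal is that corner. Triples containing $z$ are never misordered. We add the following scores to those of Section 4.

| Condition | Scores |
|---|---|
| blank in row $n-1$ | Down 60, Left 40 |
| blank in row $n$ | Up 60 |
| blank on $(n-2,n-1)$ | Down −2 |
| blank on $(n,2)$ | Left 21 |
| $z$ directly above or directly left of the blank | Up 2 |

Each of the two single cells is recognized by a tile of $R_T(2,2,3,3)$ that contains a corner of the board and three cells of padding.

In the last two rows, outside column 1, the blank now switches rows unless this undoes its last move, in which case it goes Left. This produces the zigzag, and the blank still reaches $v_0$ from any start. The third line of the table disables the station in row $n-2$, leaving $(n-3)/2$ stations.

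The last line matters only on $(n,2)$, where Left scores 61 and Up scores 60 or 62. There the blank follows the tour if $z$ is on $(n,1)$ or $(n-1,2)$. Otherwise it passes through the corner instead of $(n-1,2)$.

As long as $z$ is not in the corner, the blank visits its cell in every round, and so moves it backwards along the tour. Within $O(n^2)$ rounds $z$ reaches $(n-1,1)$, and the next round moves it into the corner. From then on $z$ stays there and the blank follows the tour. The argument of Section 4 applies unchanged. ∎

## B Proof of the Simulation Lemma

**Scores.** The last-action context gives +1 to repeating that action and −10 to undoing it. The root context gives +1 to Left.

The window may *dictate* an action by giving it 100. When it does not, it gives Left 4 and Down 2 in column $n$, Right 4 and Down 2 in column 2, and zero elsewhere. So an undirected blank goes straight, and makes a downward U-turn in these two columns. Windows that never arise below get arbitrary scores.

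**Steering.** Suppose the window determines a region $W$ containing the blank, and a set of target arrangements of $W$. Suppose also that moves inside $W$ change neither of them. The window can then dictate the first move of a shortest path to a target, and a further move once a target is reached.

Our regions have constant size. Each is a rectangle with rectangular holes, separated from each other and from its boundary by at least two cells, and so is 2-connected. By Wilson's theorem, a target that leaves the order of two tiles free is reached in $O(1)$ moves.

**Rooms.** Write $H=2g+32$. In the coordinates of a room:

- the *foot places* are $f_1=(8,8)$, $f_2=(12,12)$ and $f_3=(20,20)$;
- the *registers* $R_1$ and $R_2$ are the $g\times g$ squares with top-left corners $(24,24)$ and $(g+28,g+28)$;
- the *bay* is a fixed set of twelve non-lane cells in row 1;
- the *store* is everything outside the lanes and the bay.

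A register encodes a value by the relative order of its labels. The increasing order is never used as a code.

A room without the porter has its lane tiles on the proper cells and its symbol in $R_1$. The porter's room contains the blank and has the feet on the foot places. Its other tiles may be scrambled, because its $R_1$ records the state, the symbol and the *role* of each tile. A role is a lane cell, a place in the hand, or the store. Tiles are identified here by the order of their labels.

**The feet as a clock.** A *transition* takes the porter from a room $X$ to an adjacent room $Y$. The feet on $f_1$, $f_2$ and $f_3$ each advance $H$ cells towards $Y$, one after another. Their displacements run through
$$(j,0,0),\qquad(H,j,0),\qquad(H,H,j),\qquad 0\le j<H,$$
which we number as phases $0,\dots,3H-1$.

The three cells occupied by the feet determine $X$ and the phase, and also $Y$ if the phase is not 0. This holds even if we ignore which foot is which. In a horizontal transition the rows of the feet form a translate of $\{8,12,20\}$, which identifies their order. Their columns form such a translate only in phase 0, because the differences 4, 8 and 12 are distinct and $H>24$. Horizontal and vertical transitions therefore cannot be confused. Relative to the third foot, the other two are displaced by $(j,0)$, $(H,j)$ or $(H-j,H-j)$. These pairs are all distinct, and their sign gives the direction.

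**Transitions.** An *instruction* specifies the direction, the new state, the two symbols, and a role for each non-foot tile of $X\cup Y$. The roles in $X$ are its lane cells, its bay and its store. An instruction may instead ask that $X$ be left in increasing order.

There are at most $8H^2$ tiles, and all but $O(H)$ of them go to one of the two stores. So there are $2^{8H^2}H^{O(H)}=2^{O(g^2)}$ instructions. For large $g$ this is far less than $(g^2)!$, so instructions and symbols fit in a register.

In every phase we steer the blank to the cell in front of the advancing foot, and then exchange the two. The feet are holes of $W$. The other holes and the additional targets are as follows.

| Phase | Region | Additional target |
|---|---|---|
| $0$ | $X\setminus R_1(X)$ | write the instruction in $R_2(X)$ |
| $1$ | $(X\cup Y)\setminus R_2(X)$ | copy it to $R_1(Y)$, using tiles assigned to the store of $Y$ |
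| $2,\dots,3H-2$ | $(X\cup Y)\setminus R_1(Y)$ | none |
| $3H-1$ | $(X\cup Y)\setminus R_1(Y)$ | arrange $X$ as instructed |

In phase 0 the instruction may be any function of $R_1(X)$, the set of labels in $X$, and the adjacent rooms. None of these changes during the phase. In later phases the instruction is read from a register outside $W$, and the set of labels in $X\cup Y$ is constant.

In phase 1 enough tiles are available, since a store has at least $2g^2$ cells and only $g^2$ tiles are frozen. In the last phase all holes lie in $Y$, so every cell of $X$ and every tile assigned to $X$ is in $W$. Each target leaves the order of two tiles free. A transition therefore takes $O(1)$ moves, and afterwards $R_1(Y)$ holds the record for the porter's new room. Radius $6H$ covers all the rooms consulted and reveals their sizes.

**Steps.** To move from $X$ to $Y$, send the tiles in the bay of $Y$ to the bay of $X$, carry the hand, and preserve all other roles. Moving back undoes this. Since the porter walks on a tree, each room on its path from home has its own bay tiles in the bay of its parent, and all other rooms have theirs in place. Home has no bay tiles of its own.

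We keep the direction of the parent in the symbol. The whole content of the current room then lies in this room and its parent. An exchange or a write is performed by a transition to the parent and one back. At home we use any neighbour instead of the parent.

**Laps.** Suppose the state orders a horizontal lap and the marker is on $c_1$. In phase 0, first steer the blank to the cell $(3,H)$ of $X$ and dictate Right, which brings it to $c_0$. Then use the following rules.

- On $c_0$, dictate Right if the marker is on $c_1$, and Left otherwise.
- If the mirrors are vertically adjacent and the upper one is directly right of the blank, dictate Down. If the lower one is, dictate Left.
- On $c_\ell$, dictate Up.

The cells $c_0$ and $c_\ell$ are recognized from the feet and $R_1(X)$. Between these rules the blank goes straight, because rings avoid row $n$ and columns 1, 2 and $n$. It goes round the ring once and steps back into $X$, which restores the tile on $c_0$ and the set of tiles in $X$. The net effect is a lap. The marker is now on $c_\ell$, so phase 0 proceeds to the next instruction. Vertical laps are transposed.

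**Start.** Until the feet display a phase, the first applicable rule below is used.

1. Suppose a foot is among the eight neighbours of the blank, and is not on $f_1$ or $f_2$ of the home room. Walk round it within its eight neighbouring cells, and pull it one cell along its route. The route goes left to column 20 and then up. If $f_1$ has no foot, the route turns left in row 8 and ends on $f_1$. Otherwise, if $f_2$ has no foot, it turns left in row 12 and ends on $f_2$.
2. If the blank is in the home room, steer around the feet to write a special instruction START in $R_1$. Then leave by going Down from $(H,1)$.
3. Dictate Right on $(H+1,1)$, Up in the rest of column 1, and Left in the rest of row $n$.

The border is in view whenever these rules need a coordinate. Under rule 3 and the default scores, the blank sweeps the rows below home until it comes next to a foot. It drags that foot home in $O(n)$ moves and starts a new sweep.

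On a generic instance, a dragged foot does not disturb the other five designated tiles, and the feet display no phase while the first two are being delivered. The mirrors and the sixth tile are only shifted $O(1)$ cells along their rows by the sweeps, so the mirror rule never fires.

When the third foot reaches $(H+20,20)$, the feet display phase $2H$ of an upward transition into home, and the transition rules take over. START makes no demand on the room below home, and assigns the roles at home in a fixed way.

The porter then scans the board row by row, initializing the symbols and collecting the pebbles. In total there are $O(1)$ sweeps, each of which moves every tile $O(1)$ cells. The remaining operations displace $O(n)$ tiles. This proves part 1, and the preceding paragraphs prove part 2.

**Finish.** After halting, the porter traverses the comb of the board once more, starting with its first row. When it leaves a room for the last time, it asks for the increasing order, which solves that room. Its last transition is from room $(2,1)$ to home.

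We add one rule with top priority: if the blank is at home and rooms $(2,1)$ and $(2,2)$ are solved, steer the home room to its goal.

This rule cannot fire before the last transition. Until room $(2,2)$ is initialized, the sixth designated tile is outside it. From then until the final traversal reaches it, its register holds a code whenever the blank is at home, and so is not in increasing order. When the rule does fire, every room except home is solved. Since the instance is solvable, the home room has the right parity, and Wilson's theorem gives the goal in $O(1)$ more moves. This proves part 3.

The remaining priorities are the transition and lap rules, and then the start rules. During a lap the blank is never at home, next to a foot, in column 1 or in row $n$, so no start rule fires. Every move described above is the unique action of highest score. ∎
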